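# Entropy and the Almost Sure Rate of Bayesian Learning in Normal Form Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Jordan proved that Bayesian learning approaches a regular Nash equilibrium of a finite game at some exponential rate, provided that the independent priors over payoff functions have densities bounded above and away from zero. This paper identifies the rate. For arbitrary independent priors with densities, it is almost surely true that if expectations converge to a completely mixed equilibrium, then the error in period $t$ is $\exp(-\lambda t+o(t))$. Here $\lambda$ is an explicit entropy ratio of the equilibrium, and does not depend on the priors. If the limit leaves some strategies unused, the exponent is the smaller of $\lambda$ and the exponent at which the probability assigned to those strategies vanishes. The latter can depend on the priors. It is almost surely positive when the densities are bounded, and can be zero otherwise.

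## 1. Introduction

Bayesian learning, as formulated by Jordan (1991), describes how myopic players may come to hold equilibrium expectations in a finite game which they play repeatedly. Payoff functions are drawn once, independently across players, and each player sees only his own. In every period each player makes a best reply to the conditional distribution of play given the public history. Jordan showed that these conditional distributions, or expectations, approach the set of Nash equilibria of the realized game with probability one.

In a sequel, Jordan (1990, Theorem 3.6) assumed that the prior densities are bounded and bounded away from zero. He proved that the $u$-th term of any subsequence of expectations converging to a regular equilibrium is within $K(1+k)^{-u}$ of it, for some positive $k$ and $K$. The proof gives no value for $k$. I know of no later result which evaluates $k$ or weakens the assumption on the priors.

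Theorem 3.6 below does both. Partition the support of some player's equilibrium strategy into at least two blocks, and divide the entropy of the block probabilities by the number of blocks minus one. Let $\lambda$ be the least of these ratios over all players and partitions. If the priors have densities, then almost surely, whenever the expectations $\sigma_t$ converge to a completely mixed equilibrium $\sigma^\circ$,
$$\lim_{t\to\infty}\frac1t\log\|\sigma_t-\sigma^\circ\|=-\lambda .$$
The densities may be unbounded and need not have full support. The rate does not depend on the priors or on the selection among Bayesian equilibria, and it depends on the payoffs only through $\sigma^\circ$. If only a subsequence converges to $\sigma^\circ$, the exponent along it is at least $\lambda$.

At an equilibrium with unused strategies there is just one other possible source of delay, which is the probability still assigned to those strategies. If this probability vanishes with exponent $\rho$, then $\lambda$ is replaced by $\min\{\lambda,\rho\}$ and the limit by an upper limit. An upper bound on the densities makes $\rho$ almost surely positive. An example shows that this bound cannot be dropped and that $\rho$ is not determined by the game. The formula for the exponent is an almost sure statement. Jordan's theorem, which concerns every path in the support, also follows from the proof.

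These results use the special structure of Jordan's model. For the general rational learning model of Kalai and Lehrer (1993), the merging rates of Sandroni and Smorodinsky (1999) are of order $t^{-1/2}$.

The contraction of a posterior at an information rate is familiar from feedback communication; see Horstein (1963), Shayevitz and Feder (2011) and, in several dimensions, Mesa et al. (2019). There the observations are designed to be informative. Here they are dictated by equilibrium, and different payoff comparisons may be learned at different speeds. This accounts for the minimum over partitions. An expression of similar form appears in Csiszár and Narayan (2004), in an unrelated problem. The proof relies on the standard principle that no code compresses data much better than the true distribution does (see Barron (1985)). It also takes two ideas from the appendix of Jordan (1990): comparing sets of types with cones, and using recurrent directions of approach.

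Section 2 defines regularity and the constant $\lambda$. Section 3 describes the learning process, states and proves the Theorem, and ends with the example. The estimates on which the proof rests are in the Appendix.

## 2. Regular Nash Equilibrium and Its Entropy Ratio

**2.1 Definitions:** Players $p=1,\dots,n$, with $n\ge2$, have finite strategy sets $S_p$, each with at least two elements. Let $S=\prod_pS_p$ and $D=\#S$. A payoff function, or *type*, is a point of the Euclidean unit ball $B\subset\mathbb R^S$. A game is a point of $G=B^n$. Let $m$ be Lebesgue measure on $B$, normalized to have mass one. The symbol $\|\cdot\|$ denotes the $\ell^1$ norm, logarithms are natural, and $\log0=-\infty$.

For $i,j\in S_p$ and $\pi,\sigma\in\mathbb R^S$, put
$$\pi(i,\sigma)=\sum_{s\in S}\pi(i,s_{-p})\sigma(s),\qquad \Delta_{ij}(\pi,\sigma)=\pi(i,\sigma)-\pi(j,\sigma).$$
These expressions are bilinear, and $|\Delta_{ij}(\pi,\sigma)|\le2\|\sigma\|$ for $\pi\in B$. A *best reply* to $\sigma$ maximizes $\pi(\cdot,\sigma)$ on $S_p$. The marginal of a distribution $\sigma$ on $S_p$ is written $\sigma_p$. A product distribution $\sigma^\circ$ is a *Nash equilibrium* of the game $\pi^\circ=(\pi_p^\circ)_p$ if, for each $p$, the support $A_p$ of $\sigma_p^\circ$ consists of best replies to $\sigma^\circ$ for $\pi_p^\circ$. It is *completely mixed* if $A_p=S_p$ for all $p$.

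**2.2 Definitions:** Fix $j_p\in A_p$ for each $p$. As in Jordan (1990), the equilibrium $\sigma^\circ$ is *regular* if

a) the map taking $(\sigma_p)_p\in\prod_p\mathbb R^{S_p}$ to the list, over all $p$, of the numbers $\Delta_{ij_p}(\pi_p^\circ,\sigma_1\times\dots\times\sigma_n)$ for $i\in A_p\setminus\{j_p\}$, $\sigma_p(i)$ for $i\notin A_p$, and $1-\sum_i\sigma_p(i)$, has a nonsingular derivative at $\sigma^\circ$; and

b) $\Delta_{ij_p}(\pi_p^\circ,\sigma^\circ)<0$ for all $p$ and all $i\notin A_p$.

Define
$$e(\sigma)=\max_p\max_{i,j\in A_p}|\Delta_{ij}(\pi_p^\circ,\sigma)|,\qquad \iota(\sigma)=\sum_p\sigma_p(S_p\setminus A_p).$$
Then $e(\sigma)\le2\|\sigma-\sigma^\circ\|$ and $\iota(\sigma)\le n\|\sigma-\sigma^\circ\|$. Conversely, (a) provides a constant $\kappa$ such that
$$\|\sigma-\sigma^\circ\|\le\kappa\,[e(\sigma)+\iota(\sigma)]\tag{1}$$
for all product distributions $\sigma$ near $\sigma^\circ$.

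**2.3 Definition:** For a partition $\mathcal P$ of $A_p$, let $H_p(\mathcal P)=-\sum_{F\in\mathcal P}\sigma_p^\circ(F)\log\sigma_p^\circ(F)$. The *entropy ratio* of $\sigma^\circ$ is
$$\lambda=\min\left\{\frac{H_p(\mathcal P)}{\#\mathcal P-1}\;:\;1\le p\le n,\ \mathcal P\text{ a partition of }A_p,\ \#\mathcal P\ge2\right\}.$$
If $\sigma^\circ$ is pure, set $\lambda=\infty$.

**2.4 Remarks:** At a completely mixed equilibrium of a game with two strategies per player, $\lambda$ is the least entropy of a player's equilibrium strategy. With three strategies, either kind of partition can matter. For $(1/3,1/3,1/3)$ the finest partition gives the least ratio, $\frac12\log3$. For $(0.49,0.49,0.02)$ the finest partition gives about $0.389$, while separating the rare strategy from the other two gives about $0.098$.

## 3. The Main Result

**3.1 Bayesian Strategy Processes:** Let $\mu=\mu_1\times\dots\times\mu_n$, where each $\mu_p$ is a Borel probability measure on $B$. A *path* is a point $(\pi^\circ,s^\infty)\in G\times S^\infty$, and $s^t=(s_1,\dots,s_t)$ is its history through period $t$. Given a Borel probability measure $\varphi$ on paths, the *expectation* for period $t$ is the conditional distribution $\sigma_t=\varphi(\cdot\mid s^{t-1})$ of $s_t$. Its marginals are written $\sigma_{pt}$. Following Jordan, call $\varphi$ a *Bayesian strategy process* (BSP) for $\mu$ if

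i) its marginal on $G$ is $\mu$;

ii) at every point in the support of the distribution of $(\pi_p,s^{t-1},s_{pt})$, the strategy $s_{pt}$ is a best reply to $\sigma_t$ for $\pi_p$; and

iii) $\sigma_t$ is a product distribution after every history of positive probability.

**3.2 Definitions:** Write $\mu_p\ll m$ if $\mu_p$ has a density, and $\mu_p\sim m$ if that density is bounded and bounded away from zero. After histories of probability zero, take $\sigma_t$ to be uniform.

Given $s^{t-1}$, let $C_{pt}$ be the set of $\pi\in B$ for which $s_{p\tau}$ is a best reply to $\sigma_\tau$ for every $\tau<t$. These sets are compact, convex and decreasing in $t$. Let $C_{pt}(i)$ consist of the types in $C_{pt}$ for which $i$ is a best reply to $\sigma_t$. When $m(C_{pt})>0$, put
$$q_{pt}(i)=m(C_{pt}(i))/m(C_{pt}).$$

There are countably many histories, so the types which are ever indifferent between two strategies lie in countably many hyperplanes. Hence almost every game generates a unique sequence of best replies. Let $\mathbb P$ be the distribution of the resulting path when the game is drawn from $m^n$. Thus $\mathbb P$ keeps the expectations of $\varphi$ but draws the types uniformly.

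**3.3 Proposition:** *Suppose that $\mu_p\ll m$ for each $p$, and let $\varphi$ be a BSP for $\mu$.*

i) *$\varphi\ll\mathbb P$. Under $\mathbb P$, conditional on $s^{t-1}$, the types are independent and uniform on the sets $C_{pt}$, and $s_{pt}$ has distribution $q_{pt}$.*

ii) *On every path in $\operatorname{supp}\varphi$, we have $\pi_p^\circ\in C_{pt}$, $\mu_p(C_{pt})>0$ and $\sigma_{pt}(i)=\mu_p(C_{pt}(i))/\mu_p(C_{pt})$.*

iii) *$\varphi$-almost surely, $q_{pt}-\sigma_{pt}\to0$ and $\inf_t\mu_p(C_{pt})/m(C_{pt})>0$ for each $p$.*

iv) *$\varphi$-almost surely, $\pi^\circ$ has finitely many Nash equilibria, all of them are regular, and every cluster point of $\{\sigma_t\}$ is one of them.*

**Proof:** By 3.1(ii), $\varphi$ is the distribution of the path of best replies when the game is drawn from $\mu$. Up to a null set, the games which generate $s^{t-1}$ form the product $\prod_pC_{pt}$. Every finite history of a path in the support has positive probability. These facts and 3.1(ii) give (i) and (ii).

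Blackwell and Dubins (1962) show that if one distribution on $S^\infty$ is absolutely continuous with respect to another, then their conditional distributions of the future given the past merge in total variation, almost surely under the first. This gives $q_{pt}-\sigma_{pt}\to0$. The ratio $\mu_p(C_{pt})/m(C_{pt})$ is the $\mathbb P$-conditional expectation of $(d\mu_p/dm)(\pi_p)$ given $s^{t-1}$. It converges almost surely to the conditional expectation given $s^\infty$. On the event where that limit is zero, the density is zero $\mathbb P$-almost surely, so this event is $\varphi$-null. This proves (iii).

Lebesgue-almost every game has finitely many equilibria, all regular (Harsanyi (1973); see van Damme (1991, Chapter 2)). Under any BSP for a product prior, the distance from $\sigma_t$ to the equilibrium set tends to zero almost surely (Jordan (1991)). These two results give (iv). ∎

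**3.4 Definitions:** Consider a path satisfying 3.3(iv), and a cluster point $\sigma^\circ$ of its expectations. Choose an open ball $O\subset\mathbb R^S$, with rational center and radius, which contains $\sigma^\circ$ and whose closure contains no other equilibrium. The *visits* to $\sigma^\circ$ are the periods $t(1)<t(2)<\cdots$ in which $\sigma_t\in O$. Then $\sigma_{t(u)}\to\sigma^\circ$. Define
$$\rho=\liminf_{u\to\infty}\,-\frac1u\log\iota(\sigma_{t(u)})\in[0,\infty].$$
In particular, $\rho=\infty$ if $\sigma^\circ$ is completely mixed.

**3.5 Remarks:** Another choice of $O$ changes only finitely many visits, and so changes none of the exponents considered here. Any subsequence converging to $\sigma^\circ$ eventually consists of visits. An exponential bound along the visits therefore holds along every such subsequence.

**3.6 Theorem:** *Suppose that $\mu_p\ll m$ for each $p$, and let $\varphi$ be a BSP for $\mu$. For $\varphi$-almost every path, the following statements hold at every cluster point $\sigma^\circ$ of $\{\sigma_t\}$.*

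i) *Along the visits to $\sigma^\circ$,*
$$\limsup_{u\to\infty}\frac1u\log\|\sigma_{t(u)}-\sigma^\circ\|\le-\min\{\lambda,\rho\}.$$

ii) *If $\sigma_t\to\sigma^\circ$, equality holds in (i). If in addition $\rho\ge\lambda$, as is the case when $\sigma^\circ$ is completely mixed, then*
$$\lim_{t\to\infty}\frac1t\log\|\sigma_t-\sigma^\circ\|=-\lambda.$$

iii) *If each $\mu_p$ has a bounded density, then $\rho>0$. For every subsequence of expectations converging to $\sigma^\circ$, there are then $k,K>0$ such that its $u$-th term is within $K(1+k)^{-u}$ of $\sigma^\circ$ for all $u$.*

*If $\mu_p\sim m$ for each $p$, the bound in (iii) holds on every path in $\operatorname{supp}\varphi$, along every subsequence converging to a regular equilibrium.*

The last sentence is Jordan's theorem. The convergence required in (ii) is automatic when the game has a unique equilibrium.

**3.7 Remarks:** The interval problem in Jordan (1990, Remarks 3.7) suggests why entropy appears. Suppose that a uniformly distributed number is located by repeatedly splitting the remaining interval in the proportions $a$ and $1-a$. The first part is kept with frequency $a$, so the length of the interval decays with exponent $-a\log a-(1-a)\log(1-a)$.

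Now partition a player's strategies into blocks. The identity of the block he chooses reveals $H_p(\mathcal P)$ units of information per period. This information must locate $\#\mathcal P-1$ payoff differences between blocks. Hence the exponent cannot exceed $\lambda$.

The converse is harder. Group together the strategies whose payoffs are publicly known to differ by much less than the current error. Suppose that the error decays with exponent $\gamma<\lambda$ over a long stretch of visits. An observer who is sent $\gamma(\#\mathcal P-1)$ units of information per visit can then track the differences between groups, and so predict which group will be chosen. This describes play with less information than its entropy. The groups change over time, and the rest of the payoff function is also unknown. The proof must show that the cost of these complications is negligible.

**Proof of the Theorem:** We use the notation of A.2. In particular, $r_u$ is the error at the $u$-th term of the subsequence, $\iota_u$ is the probability of unused strategies, and $W_u$ measures the remaining uncertainty about payoff differences at $\sigma^\circ$.

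We begin with (iii). If the density of $\mu_p$ is at most $\Gamma$, then 3.3(ii) gives
$$\sigma_{pt}(i)\le\Gamma\,\frac{m(C_{pt})}{\mu_p(C_{pt})}\,q_{pt}(i).$$
By 3.3(iii), condition (U) of A.2 therefore holds almost surely. If $\mu_p\sim m$ for each $p$, it holds on every path in the support. Lemma A.3 and the inequality $\iota_u\le nr_u$ now give (iii) and the last sentence of the Theorem.

We turn to (i). Condition (M) of A.2 holds almost surely by 3.3(iii), so Lemma A.3 gives $r_u\le K(W_u+\iota_u)$ for large $u$. If $\sigma^\circ$ is pure, then $W_u=0$ and (i) follows. If $\rho=0$, (i) is trivial. In the remaining case $W_u>0$, because each $C_{pu}$ has interior points, and it suffices to prove that
$$\liminf_u\,-\frac1u\log W_u\ge\min\{\lambda,\rho\}.$$

Suppose that the left side is less than some $\gamma$ with $0<\gamma<\min\{\lambda,\rho\}$. Fix an integer $\Lambda\ge\gamma+1$, and let $L$ and $M$ be arbitrary positive integers. Apply Lemma A.7 to $a_u=-\log W_u$. It gives windows, as defined in A.6, with $\ell\to\infty$ and $b\le\gamma\ell$, on which
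$$\theta\xi_k\le W_u\le\xi_k/\theta\quad\text{and}\quad W_u\ge e^{-\gamma u}\qquad(u\in J_k).$$
On these windows $\sqrt\ell\le u\le\ell^2+M\ell$, so $u\to\infty$ and $u^2\theta\to0$ uniformly. Since $\gamma<\rho$, the ratio $\iota_u/W_u$ is exponentially small in $u$. For large $\ell$, therefore,
$$r_u\le2KW_u\le\xi_k\theta^{-2}\qquad(u\in J_k),$$
which is the hypothesis of Lemma A.8. By (1) and Lemma A.4, we also have
$$e(\sigma_u)\ge\frac{r_u}\kappa-\iota_u\ge\frac{W_u}{8\kappa u^2}>D\xi_k\theta^3\qquad(u\in J_k).$$
By (6) in A.6, it follows that for each $u\in J$ and each $g\ge1$, some player's partition $\mathcal P_{pu}^g$ has at least two blocks. Writing $N^g=\sum_pN_p^g$, we obtain
$$M\ell\le N^g\le nDM\ell.$$

Sum the inequality of Lemma A.8 over all players and over $g=1,\dots,L$. This gives
$$\lambda\sum_{g=1}^LN^g\le\gamma\sum_{g=1}^LN^g+\gamma N^{L+1}+2nDL(3L+5)\Lambda\ell+o(\ell).$$
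Dividing by $M\ell$ and letting $\ell\to\infty$, we find
$$(\lambda-\gamma)L\le\gamma nD+\frac{2nDL(3L+5)\Lambda}{M}.$$
This fails if we choose first $L$ and then $M$ large enough. The contradiction proves (i).

Finally, suppose that $\sigma_t\to\sigma^\circ$. Then all but finitely many periods are visits. Lemmas A.4 and A.5 give
$$\liminf_t\frac1t\log\|\sigma_t-\sigma^\circ\|\ge-\lambda.$$
The inequality $\iota_u\le nr_u$ shows that the upper limit is also at least $-\rho$. Together with (i), these bounds prove (ii). ∎

**3.8 Example:** The exponent $\rho$ is not determined by the game, and (iii) fails without a bound on the densities.

Let $n=2$ and $S_p=\{0,1\}$. For a given type, let $f(v)$ be the payoff advantage of strategy 1 when the opponent plays 1 with probability $v$. Then $f(v)=(1-v)f(0)+vf(1)$, and the distribution of $(f(0),f(1))$ under $m$ is invariant under rotations.

Take a summable sequence $1>v_1>v_2>\dots>0$. Let $E_t$ be the set of types for which $t$ is the first index with $f(v_t)>0$, and let $E_\infty$ be the set of remaining types. Then $m(E_1)=1/2$ and $m(E_\infty)\ge1/4$. For $t\ge2$, the number $2\pi\, m(E_t)$ is the angle between $(1-v_{t-1},v_{t-1})$ and $(1-v_t,v_t)$, which is of order $v_{t-1}-v_t$.

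Let $\mu_p$ spread the mass $v_t\prod_{\tau<t}(1-v_\tau)$ uniformly over $E_t$, and the remaining positive mass uniformly over $E_\infty$. After $t-1$ plays of $(0,0)$, let each player be expected to choose 1 with probability $v_t$. By construction, best replies reproduce these expectations. After any other history of positive probability, choose any expectations with this property. They exist by Brouwer's theorem, since ties are null and the distribution of best replies is therefore continuous. This defines a BSP.

With positive probability, strategy 0 is strictly dominant for both players. In each such game, the distance from $\sigma_t$ to the unique equilibrium is of order $v_t$. For $t\ge2$, the density on $E_t$ is of order $v_t/(v_{t-1}-v_t)$.

If $v_t=e^{-at}$, then $\mu_p\sim m$ and $\rho=a$, which can be any positive number. If $v_t=e^{-\sqrt t}$, the density on $E_t$ is of order $\sqrt t$. It is then bounded away from zero and all its powers are integrable, yet $\rho=0$ and convergence is not exponential.

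## Appendix

Lemmas A.1 and A.3 are deterministic, and relate the error to the sets of types consistent with past play. Lemmas A.4 and A.5 bound the error from below. The rest of the Appendix supplies the coding argument described in 3.7. Throughout, $\mu_p\ll m$ for each $p$. Anything proved $\mathbb P$-almost surely also holds $\varphi$-almost surely, by 3.3(i).

**A.1 Lemma:** *Let $Y$ be uniform on a compact convex set $C\subset\mathbb R^D$ with nonempty interior. Let $f$ be linear, and put $\omega=\max_C|f|$.*

a) *If $\eta\ge0$ and $f\le\eta$ on $C$, then $\omega\Pr\{f(Y)\ge0\}\le D\eta$.*

b) *If $0<\delta\le1/2$, then $\Pr\{|f(Y)|<\delta\omega\}\le4D\delta$.*

**Proof:** We may assume that $f\ne0$ and, after scaling, that its gradient has Euclidean length one. Let $w$ be the length of the interval $f(C)$. Suppose that a section $C\cap\{f=z\}$ has $(D-1)$-dimensional volume $a$. The cones joining this section to a maximizer and to a minimizer of $f$ lie in $C$, and have total volume $aw/D$. Hence the density of $f(Y)$ is at most $D/w$.

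In (a) the probability is therefore at most $\min\{1,D\eta/w\}$. If it is positive, then $0\le\max_Cf\le\eta$, so $\omega\le\max\{\eta,w\}$. This proves (a). If the event in (b) is nonempty, then $w\ge\omega/2$, so its probability is at most $2\delta\omega D/w\le4D\delta$. ∎

**A.2 Definitions:** Fix a path in $\operatorname{supp}\varphi$ and a subsequence $\sigma_{t(u)}$ converging to a regular equilibrium $\sigma^\circ$ of $\pi^\circ$. Subscripts $u$ and $v$ will refer to positions in the subsequence. Thus $\sigma_u$, $C_{pu}$ and $q_{pu}$ stand for $\sigma_{t(u)}$, $C_{p,t(u)}$ and $q_{p,t(u)}$. Let $j_{pu}$ be the strategy played by $p$ in period $t(u)$. Put $r_u=\|\sigma_u-\sigma^\circ\|$ and $\iota_u=\iota(\sigma_u)$, and define
$$\begin{aligned}
W_u&=\max\{\Delta_{ij}(\pi,\sigma^\circ):\ p\le n,\ \pi\in C_{pu},\ i,j\in A_p\},\\
V_u&=\max\{\Delta_{ij}(\pi,\sigma^\circ):\ p\le n,\ \pi\in C_{pu},\ i\in S_p,\ j\in A_p\},\\
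\omega_{pu}(i,j)&=\max\{|\Delta_{ij}(\pi,\sigma_u)|:\ \pi\in C_{pu}\}.
\end{aligned}$$
Both $W_u$ and $V_u$ are nonnegative and nonincreasing. The numbers $\omega_{pu}(i,j)$ depend only on the history before period $t(u)$. We use two conditions, of which the second implies the first:

**(M)** $\liminf_uq_{pu}(i)>0$ for all $p$ and all $i\in A_p$.

**(U)** There is $\alpha>0$ such that $\sigma_{pu}(i)\le\alpha q_{pu}(i)$ for all $p,u,i$.

**A.3 Lemma:** *Under (M), there is $K$ such that $r_u\le K(W_u+\iota_u)$ for all large $u$. Under (U), $r_u\to0$ exponentially.*

**Proof:** Discard finitely many terms, so that (1) applies to every $\sigma_u$ and the following hold for some $q>0$: we have $q_{pu}(j)\ge q$ for $j\in A_p$, and $\Delta_{ji}(\pi_p^\circ,\sigma_u)\ge q$ for $j\in A_p$ and $i\notin A_p$. This is possible by (M) and 2.2(b). In particular, $j_{pu}\in A_p$.

*Step 1.* Suppose that $\eta\ge0$, that $j_p\in A_p$ for each $p$, and that
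$$\Delta_{ij_p}(\pi,\sigma_u)\le\eta\quad\text{for all }\pi\in C_{pu}.\tag{2}$$
The left side is nonnegative on $C_{pu}(i)$, so Lemma A.1(a) gives
$$q_{pu}(i)\,\omega_{pu}(i,j_p)\le D\eta.\tag{3}$$
If (2) holds for all $p$ and all $i\in A_p$, then $e(\sigma_u)\le2D\eta/q$. By (1), $r_u\le K_1(\eta+\iota_u)$ for a constant $K_1$.

Suppose that (U) holds and that (2) holds for all $p$ and all $i\in S_p$. For $i\notin A_p$ we have $\omega_{pu}(i,j_p)\ge q$, so (3) gives $\sigma_{pu}(i)\le\alpha D\eta/q$. In this case $r_u\le K_2\eta$ for a constant $K_2$.

*Step 2.* When $r_u>0$, let $d_u=(\sigma_u-\sigma^\circ)/r_u$. Given $\delta>0$, choose finitely many of these vectors so that every other one is within $\delta$ of a chosen one. Since $r_u\to0$, each large $u$ with $r_u>0$ has some $v<u$ with $r_v\ge r_u$ and $\|d_u-d_v\|\le\delta$. Write
$$\sigma_u=(1-r_u/r_v)\sigma^\circ+(r_u/r_v)\sigma_v+r_u(d_u-d_v).$$
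For every type in $C_{pu}$, the strategy $j_p=j_{pv}$ is a best reply to $\sigma_v$. Hence (2) holds with $\eta=W_u+2\delta r_u$ for $i\in A_p$, and with $\eta=V_u+2\delta r_u$ for all $i$. Taking $\delta$ small in Step 1 gives the first assertion. Under (U) it also gives
$$r_u\le2K_2V_u\quad\text{for all large }u.\tag{4}$$

*Step 3.* Assume (U), and take any $v<u$. Then (2) holds for all $i$, with $j_p=j_{pv}$ and $\eta=2\|\sigma_u-\sigma_v\|$. By (2) and (3), $V_u\le\eta+D\eta/q+2r_u$. With Step 1, this gives a constant $K_3$ such that
$$r_u\le2K_2\|\sigma_u-\sigma_v\|,\qquad V_u\le K_3(r_u+r_v).\tag{5}$$

For $k\ge0$, consider the terms with $2^{-k}<r_u\le2^{1-k}$. They lie in a ball of radius $2^{1-k}$, and by (5) they are at least $2^{-k}/(2K_2)$ apart. Their number is therefore at most an integer $R$ independent of $k$. Since $r_u\le2$, two of the first $R(k+1)+2$ terms have error at most $2^{-k}$. By (5) and monotonicity, $V_u\le2K_32^{-k}$ for all $u\ge R(k+1)+2$. Now apply (4). ∎

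**A.4 Lemma:** *Almost surely under $\varphi$, along the visits to any cluster point and for all large $u$,*
$$|\Delta_{ij}(\pi_p^\circ,\sigma_u)|\ge\omega_{pu}(i,j)/u^2\ \text{ for all }p,i,j,\qquad\text{and}\qquad W_u\le4u^2r_u.$$

**Proof:** Fix one of the countably many rational balls $O$. Whether $t$ is the $u$-th period with $\sigma_t\in O$ is determined by $s^{t-1}$. Conditional on such a history, $\pi_p^\circ$ is uniform on $C_{pt}$ under $\mathbb P$. By Lemma A.1(b), for $u\ge2$ and given $p,i,j$, the probability that this period exists and the first inequality fails is at most $4D/u^2$. The Borel–Cantelli lemma gives the first assertion. It follows that
$$W_u\le\max_p\max_{i,j\in A_p}\omega_{pu}(i,j)+2r_u\le u^2e(\sigma_u)+2r_u\le4u^2r_u.\qquad∎$$

**A.5 Lemma:** *Almost surely under $\varphi$, if $\sigma_t\to\sigma^\circ$, then $\liminf_tt^{-1}\log W_t\ge-\lambda$, where $W_t$ is defined along the whole sequence.*

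**Proof:** Fix a player $p$ and a partition $\{F_0,\dots,F_\nu\}$ of $S_p$ with $\nu\ge1$. There are finitely many such choices. Let $\chi_l\in\mathbb R^S$ be the indicator of $\{s:s_p\in F_l\}$, and let $U$ be the span of $\chi_1,\dots,\chi_\nu$.

Condition $\mathbb P$ on the other players' types and on the projection of $\pi_p^\circ$ onto $U^\perp$. The type of $p$ is then uniform on a $\nu$-dimensional ball parallel to $U$. All types in this ball rank the strategies within each block in the same way. Let $F(\tau)$ be the block containing $s_{p\tau}$. By induction, and apart from the null set of ties, the sequence $F(1),\dots,F(t)$ determines $s^t$.

Consequently the numbers $Q_t=\prod_{\tau\le t}\sigma_{p\tau}(F(\tau))$ sum to at most one over the block sequences which can occur. Let $P_t$ be the conditional probability of the realized block sequence. The event $P_t<Q_t/t^2$ has probability at most $1/t^2$. Thus, almost surely, $P_t\ge Q_t/t^2$ for all large $t$. By the strong law for bounded martingale differences, it is also almost surely true that
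$$\frac1t\sum_{\tau\le t}\big[\mathbf 1\{F(\tau)=F_l\}-q_{p\tau}(F_l)\big]\to0\quad\text{for each }l.$$

Now take a path with these properties and those of Proposition 3.3, on which $\sigma_t\to\sigma^\circ$. We may assume that $\lambda<\infty$. Choose $p$ and a partition $\mathcal P$ of $A_p$ attaining $\lambda$, and extend $\mathcal P$ to $S_p$ by adding the unused strategies to $F_0$. Every factor of $Q_t$ is positive, and both $\sigma_{pt}$ and $q_{pt}$ tend to $\sigma_p^\circ$. Hence
$$\log Q_t=-tH_p(\mathcal P)+o(t)=-\nu\lambda t+o(t).$$

A type $\pi=\pi_p^\circ+\sum_lc_l\chi_l$ in the ball which generates the realized block sequence belongs to $C_{p,t+1}$. For $i\in F_l\cap A_p$ and $j\in F_0\cap A_p$ we have $\Delta_{ij}(\pi,\sigma^\circ)=c_l$, so $|c_l|\le W_{t+1}$. Therefore $P_t\le KW_{t+1}^\nu$, where $K$ does not depend on $t$. The two bounds on $P_t$ give the result. ∎

**A.6 Definitions:** Fix positive integers $M$ and $\Lambda$. A *window* is a quadruple of integers $(\ell,u_0,c,b)$ with
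$$\ell\ge1,\qquad\sqrt\ell\le u_0\le\ell^2,\qquad|c|\le\ell^2,\qquad0\le b\le\Lambda\ell.$$
The number of windows with a given $\ell$ is bounded by a polynomial in $\ell$. For $0\le k<M$, put
$$J_k=\{u:u_0+k\ell\le u<u_0+(k+1)\ell\},\qquad\xi_k=e^{-c-kb}.$$
Let $J=\bigcup_kJ_k$ and $\theta=e^{-\Lambda\ell}$. Note that $\theta\xi_k\le\xi_{k+1}\le\xi_k$.

For $u\in J_k$ and an integer $g\ge1$, join $i,j\in A_p$ by an edge when $\omega_{pu}(i,j)\le\xi_k\theta^{3g}$. Let $\mathcal P_{pu}^g$ be the partition of $A_p$ into connected components, and put
$$N_p^g=\sum_{u\in J}(\#\mathcal P_{pu}^g-1).$$
Two strategies in one block are connected by fewer than $D$ edges. Hence
$$|\Delta_{ij}(\pi_p^\circ,\sigma_u)|\le D\xi_k\theta^{3g}\quad\text{if $i$ and $j$ lie in the same block of }\mathcal P_{pu}^g.\tag{6}$$

**A.7 Lemma:** *Let $\{a_u\}$ be a nondecreasing real sequence with $\liminf a_u/u<\gamma$, and let $\Lambda\ge\gamma+1$. For every $M$, there are windows with $\ell$ arbitrarily large and $b\le\gamma\ell$ such that*
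$$|a_u-c-kb|\le\Lambda\ell\quad\text{and}\quad a_u\le\gamma u\qquad(0\le k<M,\ u\in J_k).$$

**Proof:** By Helly's selection theorem, there are integers $T\to\infty$ along which the functions $x\mapsto a_{\lceil xT\rceil}/T$ converge pointwise on $(0,1]$ to a nondecreasing function $\psi\ge0$ with $\psi(1)<\gamma$. Put $\psi(0)=0$ and $x_0=\sup\{x:\psi(x)\ge\gamma x\}$. By monotonicity, $\psi(x_0)\ge\gamma x_0$, so $x_0<1$. Lebesgue's theorem on monotone functions gives
$$\int_{x_0}^1\psi'\le\psi(1)-\psi(x_0)<\gamma(1-x_0).$$
Thus at some $x\in(x_0,1)$ the derivative $\beta=\psi'(x)$ exists and lies in $[0,\gamma)$. At this point $\psi(x)<\gamma x$. Choose $h\in(0,1-x)$ so small that $\psi(x+h)<\gamma x$ and
$$|\psi(x+y)-\psi(x)-\beta y|\le h/(2M)\qquad(0\le y\le h).$$

Set $\ell=\lfloor hT/M\rfloor$, $u_0=\lceil xT\rceil$, $c=\lfloor T\psi(x)\rfloor$ and $b=\lfloor\beta\ell\rfloor$. For large $T$ these numbers form a window, and each $u\in J_k$ satisfies
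$$\big\lceil(x+\max\{k-1,0\}h/M)T\big\rceil\le u\le\big\lceil(x+(k+1)h/M)T\big\rceil.$$
Monotonicity and convergence at these finitely many points give $|a_u-c-kb|\le(\beta+\frac12)\ell+o(\ell)\le\Lambda\ell$. They also give $a_u\le T\psi(x+h)+o(T)\le\gamma xT\le\gamma u$. ∎

**A.8 Lemma:** *The following holds $\varphi$-almost surely, along the visits to any cluster point with $\lambda<\infty$, for all $p,M,\Lambda$ and $g$. For any sequence of windows with $\ell\to\infty$ on which*
$$r_u\le\xi_k\theta^{-2}\qquad(0\le k<M,\ u\in J_k),\tag{7}$$
*we have*
$$\lambda N_p^g\le\frac b\ell\,N_p^{g+1}+2D(3g+5)\Lambda\ell+o(\ell).$$

**Proof:** Fix $p,M,\Lambda,g$, a rational ball $O$, and a nonempty set $A\subset S_p$. There are countably many such choices. In Steps 1 and 2, $t(u)$ is the $u$-th period with $\sigma_t\in O$, and the partitions are formed with $A$ in place of $A_p$. For a given window, they then depend only on the history before $t(u)$. We drop the subscript $p$ from $j_{pu}$, $q_{pu}$, $\omega_{pu}$ and $\mathcal P_{pu}^g$, and write $\varepsilon_k=\xi_k\theta^{3g+1}$.

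*Step 1. Messages and guesses.* Given a window, a *message* consists of

- a vector $\hat\pi\in[-1,1]^S$ whose coordinates are integer multiples of $\theta^{3g+5}$;
- a vector $z_0\in\mathbb R^A$ whose coordinates are $\varepsilon_0$ times integers of absolute value at most $\theta^{-3g-5}$; and
- for each $1\le k<M$, an index $v_k\in J_{k-1}$, a number $\nu_k\in\{0,\dots,D-1\}$, and integers $\zeta_{k1},\dots,\zeta_{k\nu_k}$ of absolute value at most $9e^b$.

Give this message the weight
$$(\theta^{3g+5}/3)^{2D}\prod_{k=1}^{M-1}(\ell D)^{-1}(19e^b)^{-\nu_k}.$$
The weights of all messages sum to at most one.

A message generates payoff estimates $\hat y_u\in\mathbb R^A$ recursively. Put $v_0=u_0$. Once $z_k$ is defined, let
$$\hat y_u(i)=z_k(i)+\hat\pi(i,\sigma_u-\sigma_{v_k})\qquad(u\in J_k,\ i\in A).$$
To define $z_k$ for $k\ge1$, let $i_0,\dots,i_\nu$ be the first elements, in a fixed order of $A$, of the blocks of $\mathcal P_{v_k}^{g+1}$. If $\nu\ne\nu_k$, put $z_k=0$. Otherwise put $\zeta_{k0}=0$ and, for $i$ in the block of $i_l$,
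$$z_k(i)=\hat y_{v_k}(i_l)-\hat y_{v_k}(i_0)+\zeta_{kl}\,\varepsilon_k/4.$$
The *guess* $\hat F_u$ is the block of $\mathcal P_u^g$ containing the first maximizer of $\hat y_u$. It depends only on the window, the message and the history before $t(u)$.

*Step 2. Two almost sure bounds.* For a fixed window and message, let
$$Z=\prod_{u\in J}\frac{\mathbf 1\{j_u\in\hat F_u\}}{q_u(\hat F_u)}.$$
A factor is taken to be zero if $t(u)$ does not exist or its denominator vanishes. By 3.3(i) and successive conditioning, $Z$ has $\mathbb P$-expectation at most one. So does the weighted sum of $Z$ over all messages. That sum therefore exceeds $e^{\sqrt\ell}$ with probability at most $e^{-\sqrt\ell}$.

There are polynomially many windows for each $\ell$. By the Borel–Cantelli lemma, it is almost surely true that for all large $\ell$, all windows and all messages,
$$\log Z\le-\log(\text{weight})+\sqrt\ell.\tag{8}$$

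Next fix a partition $\mathcal P$ of $A$ and a block $F\in\mathcal P$. By the Azuma–Hoeffding inequality, the bound
$$\Big|\sum_{u\in J}\mathbf 1\{\mathcal P_u^g=\mathcal P\}\big[\mathbf 1\{j_u\in F\}-q_u(F)\big]\Big|\le\ell^{2/3}\tag{9}$$
fails with probability at most $2\exp(-\ell^{1/3}/(2M))$. Here terms for which $t(u)$ does not exist are zero. Hence (9) also holds almost surely for all large $\ell$, all windows, and all $\mathcal P$ and $F$.

*Step 3. A message whose guesses are all correct.* Fix a path which satisfies Step 2 for all the countably many choices, and which satisfies Proposition 3.3 and Lemma A.4. Take $O$ to be the ball defining the visits to $\sigma^\circ$, and take $A=A_p$. Consider a window satisfying (7), with $\ell$ large.

Let $y_u(i)=\pi_p^\circ(i,\sigma_u)$ for $i\in A$, and write $\operatorname{osc}z=\max z-\min z$. We construct a message such that
$$\operatorname{osc}(z_k-y_{v_k})\le\varepsilon_k\qquad(0\le k<M).\tag{10}$$

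Choose $\hat\pi$ within $\theta^{3g+5}$ of $\pi_p^\circ$ in every coordinate. Fix $i_0\in A$, and obtain $z_0(i)$ by rounding $y_{u_0}(i)-y_{u_0}(i_0)$ to the nearest multiple of $\varepsilon_0$. These differences have absolute value at most $2r_{u_0}\le2\varepsilon_0\theta^{-3g-3}$. So $z_0$ is admissible, and (10) holds for $k=0$.

Suppose that (10) holds for $k$. For $u\in J_k$, (7) gives $\|\sigma_u-\sigma_{v_k}\|\le2\xi_k\theta^{-3}$. Also
$$\hat y_u-y_u=(z_k-y_{v_k})+(\hat\pi-\pi_p^\circ)(\cdot,\sigma_u-\sigma_{v_k}).$$
Each coordinate of the last term has absolute value at most $2\theta\varepsilon_k$. Thus
$$\operatorname{osc}(\hat y_u-y_u)\le2\varepsilon_k\qquad(u\in J_k).\tag{11}$$

If $k+1<M$, choose $v=v_{k+1}\in J_k$ to minimize $\#\mathcal P_v^{g+1}$, and put $\nu_{k+1}=\#\mathcal P_v^{g+1}-1$. With $i_0,i_1,\dots$ as in Step 1, let $\zeta_{k+1,l}$ be an integer nearest to
$$\frac4{\varepsilon_{k+1}}\big[(y_v-\hat y_v)(i_l)-(y_v-\hat y_v)(i_0)\big].$$
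By (11), its absolute value is at most $8e^b+\frac12\le9e^b$. For $i$ in the block of $i_l$, the number $z_{k+1}(i)$ is within $\varepsilon_{k+1}/8$ of $y_v(i_l)-y_v(i_0)$. By (6),
$$|y_v(i)-y_v(i_l)|\le D\xi_k\theta^{3g+3}\le D\theta\varepsilon_{k+1}\le\varepsilon_{k+1}/8.$$
This proves (10) for $k+1$, and completes the construction.

Now let $u\in J_k$, and let $i$ maximize $\hat y_u$. The strategy $j_u$ belongs to $A$ and maximizes $y_u$, so (11) gives $|y_u(j_u)-y_u(i)|\le2\varepsilon_k$. By Lemma A.4,
$$\omega_u(i,j_u)\le2u^2\varepsilon_k=2u^2\theta\cdot\xi_k\theta^{3g}\le\xi_k\theta^{3g}.$$
Thus $i$ and $j_u$ lie in the same block of $\mathcal P_u^g$. That is, $j_u\in\hat F_u$ for every $u\in J$.

*Step 4. Evaluation of (8).* The choice of the $v_k$ gives $\ell\sum_k\nu_k\le N_p^{g+1}$. For the message just constructed, therefore,
$$-\log(\text{weight})\le2D(3g+5)\Lambda\ell+\frac b\ell N_p^{g+1}+O(\log\ell).$$
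On the other hand, all its guesses are correct. Since $q_u\to\sigma_p^\circ$ and $u_0\to\infty$, (9) gives
$$\log Z=-\sum_{u\in J}\log\sigma_p^\circ(\hat F_u)+o(\ell)=\sum_{u\in J}H_p(\mathcal P_u^g)+o(\ell)\ge\lambda N_p^g+o(\ell).$$
The last step uses $H_p(\mathcal P)\ge\lambda(\#\mathcal P-1)$, which holds for every partition of $A_p$. Substitution in (8) proves the Lemma. ∎
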